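\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{{\bf x}}\newcommand{\y}{{\bf y}}\newcommand{\z}{{\bf z}}
\newcommand{\rr}{{\bf r}}\newcommand{\e}{{\bf e}}\newcommand{\f}{{\bf f}}
\newcommand{\g}{{\bf g}}\newcommand{\h}{{\bf h}}
\newcommand{\A}{{\bf A}}\newcommand{\B}{{\bf B}}\newcommand{\E}{{\bf E}}
\newcommand{\F}{{\bf F}}\newcommand{\G}{{\bf G}}\newcommand{\HH}{{\bf H}}
\newcommand{\I}{{\bf I}}\newcommand{\J}{{\bf J}}\newcommand{\K}{{\bf K}}
\newcommand{\LL}{{\bf L}}\newcommand{\M}{{\bf M}}\newcommand{\N}{{\bf N}}
\newcommand{\PP}{{\bf P}}\newcommand{\Q}{{\bf Q}}\newcommand{\Sm}{{\bf S}}
\newcommand{\U}{{\bf U}}\newcommand{\W}{{\bf W}}\newcommand{\Y}{{\bf Y}}
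\newcommand{\calB}{\mathcal{B}}\newcommand{\calH}{\mathcal{H}}
\newcommand{\calU}{\mathcal{U}}\newcommand{\calV}{\mathcal{V}}
\newcommand{\calZ}{\mathcal{Z}}

\title{A Hebbian/anti-Hebbian network competes with offline PCA\\ on every input sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural circuits learn from correlated, nonstationary inputs, but the theory of recurrent networks with local plasticity mostly assumes fixed input statistics. We remove this assumption for the Hebbian/anti-Hebbian network of Pehlevan, Hu and Chklovskii. We analyze the unmodified online algorithm, with random initial feedforward weights and equal feedforward and recurrent learning rates that decay like $1/t$. For every bounded sequence of $T$ inputs in $\R^n$, with high probability, the total reconstruction error of $k$ neurons is at most $O(\log nT)$ times that of the best $\lceil k/2\rceil$-dimensional subspace chosen in hindsight, plus $O(k\log nT)$. The factor $\log T$ is optimal. The same bound holds against $k$-dimensional subspaces with an extra factor $k^2$, and it has a spectral norm counterpart. A single isometry decodes all the outputs produced during learning. Equal learning rates are essential: for every other ratio, the error can grow linearly in $T$ on inputs that lie on a line. The proof shows that reconstruction errors expand volume in weight space, and that no input sequence can erase the randomness of the initial weights.
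\end{abstract}

\section{Introduction}

An animal does not receive independent samples from a fixed distribution. Its stimuli are correlated over long times, and new features can appear after the synapses have adapted to old ones. If local synaptic rules are to explain reliable computation, they should succeed under these conditions too.

For a single neuron, there is a theory of this kind. Oja's Hebbian rule \cite{oja} finds the top principal component of independent samples at a nearly optimal rate \cite{chou}. Garber \cite{garber} allowed adversarial perturbations of the samples, given a warm start. In the work closest to ours, Price and Xun \cite{price} showed that a suitably tuned Oja neuron approximates the top component of an \emph{arbitrary} sequence when the ratio of the top two eigenvalues is polylogarithmically large. Their proof uses the fact that the unnormalized rule is linear in the weights. On the negative side, Oja's algorithm with a fixed step size can have linear regret \cite{linear}.

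With several neurons, local learning calls for plastic recurrent connections, and the dynamics are no longer linear. The standard model is the Hebbian/anti-Hebbian network of Pehlevan et al.\ \cite{phc,psc}. Published analyses of this network concern an ordinary differential equation (ODE) in which the inputs are replaced by a fixed covariance matrix. Local stability was shown in \cite{psc}, and the limit of separated timescales was studied in \cite{cbr}. Lipshutz and Lipshutz \cite{ll} proved global stability when the two sets of synapses learn at equal rates, and they named guarantees for the online algorithm as a further goal. Algorithms designed for arbitrary sequences do exist \cite{wk,liberty,bgkl,memory}, and several have stronger guarantees than those below. They do not tell us whether this circuit can cope with such sequences.

Here we show that it can. On every bounded input sequence, the online network reconstructs its inputs with an error that is within a logarithmic factor of offline principal component analysis (PCA). We assume no independence, no stationarity and no eigengap, and we take no continuum limit. To our knowledge, this is the first such guarantee for a network with Hebbian and anti-Hebbian synapses. We also show that equality of the learning rates, which serves as a simplifying assumption in \cite{ll}, is necessary for this guarantee.

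\section{Hebbian/anti-Hebbian network model}

The network has $n$ inputs and $k<n$ neurons, with feedforward weights $\overline\W\in\R^{k\times n}$ and recurrent weights $-\overline\M$, where $\overline\M$ is positive definite. Given an input $\x_t$, fast neural dynamics settle at $\y_t=\overline\M_t^{-1}\overline\W_t\x_t$. The synapses then follow the local rules
\begin{equation}\label{eq:rule}
\overline\W_{t+1}=\overline\W_t+2\eta_t(\y_t\x_t^\top-\overline\W_t),\qquad
\overline\M_{t+1}=\overline\M_t+\frac{\eta_t}{\tau}(\y_t\y_t^\top-\overline\M_t).
\end{equation}
We use the running-average step size $2\eta_t=1/(t+t_0+1)$, where $t_0>0$. Except in section \ref{sec:tau}, the two rates are equal; that is, $\tau=\frac12$. Then $\W_t:=(t+t_0)\overline\W_t$ and $\M_t:=(t+t_0)\overline\M_t$ satisfy
\begin{equation}\label{eq:alg}
\y_t=\M_t^{-1}\W_t\x_t,\qquad \W_{t+1}=\W_t+\y_t\x_t^\top,\qquad \M_{t+1}=\M_t+\y_t\y_t^\top .
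\end{equation}
The rows of $\F_t:=\M_t^{-1}\W_t$ are the neural filters. They follow the same recursion as Yang's subspace tracker without forgetting \cite{yang}.

\paragraph{Standing assumptions.} Fix $\mu>0$ and $0<\sigma\le(nk)^{-1/2}$. We set $\M_0=\mu\I$ and draw the entries of $\W_0/\mu$ independently and uniformly from $(-\sigma,\sigma)$. The inputs $\x_0,\dots,\x_{T-1}$ are arbitrary fixed vectors with $\|\x_t\|^2\le\mu/4$.

If $\overline\M_0=\I$, then $\mu=t_0$, so the last condition only limits the first step size. By conditioning, our results apply to any bounded random inputs that are independent of $\W_0$. This independence is needed: a repeated input from the kernel of $\W_0$ evokes no activity and is never learned.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the spectral norm, and $\lambda_i(\cdot)$ for the $i$th largest eigenvalue. The letters $C,c$ denote positive absolute constants that may change between occurrences.

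\section{Performance on arbitrary input sequences}

We evaluate the network on each input \emph{before} it learns from that input. Define
\[
\rr_t:=\x_t-\F_t^\top\y_t,\qquad \E:=\sum_{t<T}\rr_t\rr_t^\top,\qquad \A:=\sum_{t<T}\x_t\x_t^\top,\qquad \lambda_i:=\lambda_i(\A).
\]
The total squared error of the best $j$-dimensional subspace in hindsight is $\OPT_j:=\sum_{i>j}\lambda_i$. For $0<\delta\le\frac12$, let
\[
\Lambda:=\log\frac{nT}{\sigma\delta}.
\]
Our main result compares the error of the network with $\OPT_j$.

\begin{theorem}\label{thm:main}
Let $1\le j\le k$. For every input sequence, with probability at least $1-\delta$,
\[
\sum_{t<T}\|\rr_t\|^2\le C\Lambda\left(\frac{k}{k-j+1}\right)^2(\OPT_j+k\mu).
\]
In particular, the error is at most $C\Lambda(\OPT_{\lceil k/2\rceil}+k\mu)$.
\end{theorem}

The network needs no knowledge of $j$, $T$ or $\OPT_j$. When noise is spread over many dimensions, $\OPT_k$ can be large even though $\lambda_{k+1}$ is small. The next result covers this case, provided the first step size is small enough.

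\begin{theorem}\label{thm:spectral}
For every input sequence with $\lambda_{k+1}\le\mu/8$, with probability at least $1-\delta$,
\[
\|\E\|_\op\le Ck^2\Lambda\,(\mu+\lambda_{k+1}\log^2T).
\]
\end{theorem}

The residuals $\rr_t$ are defined with a decoder that changes over time. In fact, a fixed decoder does about as well, so both theorems also bound the online PCA objective of \cite{bgkl}.

\begin{proposition}\label{prop:decode}
For every realization of $\W_0$, there is an $n\times k$ matrix $\U$ with orthonormal columns such that
\[
\sum_{t<T}(\x_t-\U\y_t)(\x_t-\U\y_t)^\top\preceq2\E+2\mu\U\U^\top .
\]
Moreover, if $\lambda_k>\|\E\|_\op$, then $\F_T$ has rank $k$, and the largest principal angle $\Theta$ between its row space and the span of the top $k$ eigenvectors of $\A$ satisfies
\[
\sin^2\Theta\le\frac{\lambda_{k+1}+nk\sigma^2\mu}{\lambda_k-\|\E\|_\op}.
\]
\end{proposition}

The difficulty in proving these theorems is that early inputs might steer the weights to a predictable state. Later inputs could then hide in the kernel of $\W_t$. Sections \ref{sec:path} and \ref{sec:global} show that this cannot go on for long.

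In section \ref{sec:path}, we prove that the filters remain close to orthonormal, and we bound the part of the error that lies outside the principal subspace. In section \ref{sec:global}, we bound the part inside it by following all initializations at once. The map $\W_0\mapsto\W_t$ never decreases distances (section \ref{sec:expand}), so the law of $\W_t$ keeps a smooth density. This limits the growth of certain low-dimensional volumes, whereas reconstruction errors force those volumes to grow (section \ref{sec:volume}). Three technical lemmas are proved in the appendices. Sections \ref{sec:lower} and \ref{sec:tau} show that neither the logarithm nor the condition $\tau=\frac12$ can be removed.

\section{Orthonormality of the neural filters}\label{sec:path}

Dividing the weights by $\mu$ and the inputs by $\sqrt\mu$ leaves the filters unchanged. We therefore take $\mu=1$ in all proofs that concern \eqref{eq:alg}. Then $\W_0$ lies in the cube $\Omega_0:=(-\sigma,\sigma)^{k\times n}$, and $\|\W_0\|\le1$. Define
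\[
\K_t:=\W_t\W_t^\top-\M_t^2,\qquad \PP_t:=\W_t^\top\M_t^{-1}\W_t,\qquad q_t:=\y_t^\top\M_t^{-1}\y_t .
\]
The Lyapunov function of \cite[Lemma 2]{ll} is $\|\K\|^2$, and the input covariance cancels from its derivative. Part (a) of the next lemma is a discrete form of that cancellation. Part (c) is the classical recursive least squares identity.

\begin{lemma}\label{lem:path}
For every $\W_0\in\Omega_0$ and every $t$:
\begin{enumerate}
\item[(a)] $\I\preceq\M_t$ and $-\M_t\preceq\K_t\preceq\frac14\M_t$. Consequently,
\[
\I-\M_t^{-1}\preceq\F_t\F_t^\top\preceq\I+\tfrac14\M_t^{-1},\qquad \|\y_t\|^2\le\tfrac5{16},\qquad |\lambda_i(\PP_t)-\lambda_i(\M_t)|\le1\quad(i\le k).
\]
\item[(b)] $\|\F_t\rr_t\|^2\le q_t\le1$ and $\sum_{t<T}q_t\le2\log\det\M_T\le2k\Lambda$.
\item[(c)] $\PP_{t+1}=\PP_t+\x_t\x_t^\top-\rr_t\rr_t^\top/(1+q_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrices $\M_t$ increase from $\I$, and $-\I\preceq\K_0\preceq0$. Since $\W_t\x_t=\M_t\y_t$,
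\begin{equation}\label{eq:K}
\K_{t+1}-\K_t=(\|\x_t\|^2-\|\y_t\|^2)\,\y_t\y_t^\top .
\end{equation}
Suppose the bounds on $\K_t$ hold. The identity $\F_t\F_t^\top=\I+\M_t^{-1}\K_t\M_t^{-1}$ gives the bounds on $\F_t$ and $\y_t$. The scalar in \eqref{eq:K} then lies in $[-1,\frac14]$, which gives the bounds on $\K_{t+1}$. The top $k$ eigenvalues of $\PP_t$ are those of $\M_t+\M_t^{-1/2}\K_t\M_t^{-1/2}$, so Weyl's inequality completes (a).

For (b), use $\F_t\rr_t=-\M_t^{-1}\K_t\M_t^{-1}\y_t$ and (a). Also, $\det\M_{t+1}=(1+q_t)\det\M_t$, $q_t\le2\log(1+q_t)$ and $\M_T\preceq(1+T)\I$.

For (c), substitute $\W_{t+1}=\M_{t+1}\F_t+\y_t\rr_t^\top$ into the definition of $\PP_{t+1}$, and use $\y_t^\top\M_{t+1}^{-1}\y_t=q_t/(1+q_t)$.
\end{proof}

Summing (c) gives, for all $t\le T$,
\begin{equation}\label{eq:energy}
\PP_t+\frac12\sum_{u<t}\rr_u\rr_u^\top\preceq\PP_0+\A,\qquad \PP_0+\A-\PP_T\preceq\E,\qquad \tr\PP_0\le nk\sigma^2\le1 .
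\end{equation}
From now on, fix $j$ and let $\calV$ be the span of the top $j$ eigenvectors of $\A$. We write $\z=\z^\parallel+\z^\perp$ for the decomposition of a vector along $\calV$ and $\calV^\perp$, and $\Pi$ for the orthogonal projection onto $\calV^\perp$.

\begin{proof}[Proof of Proposition \ref{prop:decode}]
Write $\F=\F_T$ and $\M=\M_T$. Since $\sum\y_t\x_t^\top=\W_T-\W_0$ and $\sum\y_t\y_t^\top=\M-\I$,
\[
\sum_{t<T}(\x_t-\F^\top\y_t)(\x_t-\F^\top\y_t)^\top=\PP_0+\A-\PP_T-(\F-\W_0)^\top(\F-\W_0)\preceq\E .
\]
Take a polar decomposition $\F^\top=\U\Sm$ with $\Sm=(\F\F^\top)^{1/2}$. By Lemma \ref{lem:path}(a),
\[
\|(\Sm-\I)\M^{1/2}\|_\op\le\|(\Sm^2-\I)\M^{1/2}\|_\op=\|\M^{-1}\K_T\M^{-1/2}\|_\op\le1 .
\]
The first claim follows because $\x_t-\U\y_t=(\x_t-\F^\top\y_t)+\U(\Sm-\I)\y_t$.

For the second claim, take $j=k$. By \eqref{eq:energy}, $\lambda_k(\PP_T)\ge\lambda_k-\|\E\|_\op$ and $\|\Pi\PP_T\Pi\|_\op\le\lambda_{k+1}+nk\sigma^2$. The projection onto the row space of $\F$ is bounded above by $\PP_T/\lambda_k(\PP_T)$, which gives the bound on $\Theta$.
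\end{proof}

Equation \eqref{eq:energy} controls $\rr_t^\perp$. Once all the eigenvalues of $\M_t$ are large, it also controls $\rr_t^\parallel$.

\begin{lemma}\label{lem:aligned}
If $j=k$ and $\lambda_k(\M_t)\ge8(\lambda_{k+1}+1)$, then $\|\rr_t^\parallel\|^2\le3q_t+3\|\F_t\rr_t^\perp\|^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:energy}, $\|\F_t\Pi\|_\op^2\le\|\Pi\PP_t\Pi\|_\op/\lambda_k(\M_t)\le\frac18$. Since $\F_t\F_t^\top\succeq\frac78\I$, we have $\F_t(\I-\Pi)\F_t^\top\succeq\frac34\I$. As $\dim\calV=k$, it follows that $\frac34\|\rr_t^\parallel\|^2\le\|\F_t\rr_t^\parallel\|^2\le2q_t+2\|\F_t\rr_t^\perp\|^2$.
\end{proof}

\section{Global analysis}\label{sec:global}

\subsection{Expansion of the synaptic dynamics}\label{sec:expand}

We compare trajectories using an indefinite quadratic form. Indefinite metrics for descent-ascent systems go back to Brayton and Moser \cite{bm}. On the invariant manifold $\{\K=0\}$ of \cite{ll}, nonnegativity of our form is the Araki--Yamagami inequality \cite{ay}.

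\begin{lemma}\label{lem:expand}
Let $(\W_t,\M_t,\y_t)$ and $(\W'_t,\M'_t,\y'_t)$ be two trajectories that start in $\Omega_0$ and receive the same inputs. Let $\Delta$ denote their difference, and set $D_t:=2\|\Delta\W_t\|^2-\|\Delta\M_t\|^2$. Then
\[
D_{t+1}-D_t\ge\Delta\y_t^\top(\M_t+\M_t')\Delta\y_t .
\]
In particular, $D_t\ge D_0=2\|\Delta\W_0\|^2$ and $\|\Delta\W_t\|\ge\|\Delta\W_0\|$.
\end{lemma}

\begin{proof}
We omit the index $t$ on the right. Using $\Delta\W\x=\M\y-\M'\y'$,
\begin{align*}
D_{t+1}-D_t&\ge4\Delta\y^\top\Delta\W\x-2\y^\top\Delta\M\y+2\y'^\top\Delta\M\y'-\|\y\y^\top-\y'\y'^\top\|^2\\
&=2\Delta\y^\top(\M+\M')\Delta\y-\|\y\y^\top-\y'\y'^\top\|^2 .
\end{align*}
The subtracted term is at most $(\|\y\|+\|\y'\|)^2\|\Delta\y\|^2\le\frac54\|\Delta\y\|^2$, and $\M+\M'\succeq2\I$.
\end{proof}

A \emph{perturbation} is the derivative of a trajectory along a curve of initial conditions $\W_0$. We denote it by a dot. Passing to the limit in Lemma \ref{lem:expand}, the quantity $d_t:=2\|\dot\W_t\|^2-\|\dot\M_t\|^2$ satisfies
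\begin{equation}\label{eq:d}
d_0=2\|\dot\W_0\|^2,\qquad d_{t+1}\ge d_t+2\|\M_t^{1/2}\dot\y_t\|^2 .
\end{equation}
Therefore,
\begin{equation}\label{eq:pert1}
\|\dot\W_0\|^2+\sum_{u<t}\|\dot\y_u\|^2\le\frac{d_t}2\le\|\dot\W_t\|^2,\qquad \|\dot\M_t\|\le\sqrt2\,\|\dot\W_t\| .
\end{equation}
We also have $\dot\W_u=\dot\W_0+\sum_{v<u}\dot\y_v\x_v^\top$ and $\M_t\dot\y_t=\dot\W_t\x_t-\dot\M_t\y_t$. With \eqref{eq:pert1} and the Cauchy--Schwarz inequality, these give
\begin{equation}\label{eq:pert2}
\|\dot\W_u\|^2\le Td_t\quad(u\le t),\qquad \|\M_t^{1/2}\dot\y_t\|\le\tfrac43\|\dot\W_t\| .
\end{equation}
By Lemma \ref{lem:expand} and \eqref{eq:pert1}, the map $\W_0\mapsto\W_s$ is a diffeomorphism from $\Omega_0$ onto an open set $\Omega_s$. We may thus view the entire trajectory as a function of $\W_s$, and a perturbation as a linear function of $\dot\W_s$.

The next lemma relates the rate of expansion in \eqref{eq:d} to the residual. It is proved in appendix \ref{app:response}.

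\begin{lemma}\label{lem:response}
Every perturbation satisfies $\|\M_t^{1/2}\dot\y_t-\M_t^{-1/2}\dot\W_t\rr_t\|^2\le100\,q_t\|\dot\W_t\|^2$.
\end{lemma}

The following lemma, proved in appendix \ref{app:density}, says that the weights remain nearly uniformly distributed at an inverse polynomial scale, whatever the inputs are.

\begin{lemma}\label{lem:density}
The density $p_s$ of $\W_s$ satisfies $\|\nabla\log p_s\|\le CkT^3$ on $\Omega_s$. If $\Omega_0$ contains the closed ball of radius $\rho$ about $\W_0$, then $\Omega_s$ contains the open ball of radius $\rho$ about $\W_s$.
\end{lemma}

\subsection{Volume growth and reconstruction error}\label{sec:volume}

We now bound volume growth by combining an invariant cone with bounded distortion, a method from hyperbolic dynamics \cite{br}. Using the full $nk$-dimensional volume would cost a factor of $n$. We instead use only the directions in which the inputs are strong relative to $\M_s$.

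For $0\le s<t\le T$, let $\beta_l$ and $\h_l$ be the eigenvalues and orthonormal eigenvectors of $\sum_{u=s}^{t-1}\x_u^\perp(\x_u^\perp)^\top$ on $\calV^\perp$. Set $a_s:=\tr\M_s^{-1}$ and
\begin{equation}\label{eq:N}
N_{s,t}:=k^2+\#\{(i,l):\beta_l>\lambda_i(\M_s)/8\}\le k^2+8a_s\sum_{u=s}^{t-1}\|\x_u^\perp\|^2 .
\end{equation}
Let $\calH_0\subset\R^{k\times n}$ be the $kj$-dimensional space of matrices whose rows lie in $\calV$. For a subspace $\calH\subset\R^{k\times n}$, let $\pi_\calH$ be the orthogonal projection onto it. For $u\ge s$, let $\G_u$ be the matrix of the positive definite form $\dot\W_s\mapsto d_u$ in an orthonormal basis of $\calH$.

\begin{lemma}\label{lem:volume}
With probability at least $1-\delta$, for all $0\le s<t\le T$ there is a subspace $\calH\supset\calH_0$ with $\dim\calH\le N_{s,t}$ such that:
\begin{enumerate}
\item[(a)] if $\dot\W_s\in\calH$, then $\|\dot\W_u\|^2\le2\|\pi_\calH\dot\W_u\|^2$ for $s\le u\le t$;
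\item[(b)] $\log\det\G_t-\log\det\G_s\le CN_{s,t}\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho:=c\sigma\delta/(nkT^3)$, where $c\le\frac14$ is small enough that $\rho\|\nabla\log p_s\|\le1$. Fix $s<t$. We first work in an open ball $\calB\subset\Omega_s$ with radius $\rho$ and center $\W_*$.

\emph{Choice of $\calH$.} Let $\M_*$ be the value of $\M_s$ at the center, with eigenvalues $m_1\ge\dots\ge m_k$ and orthonormal eigenvectors $\g_i$. Since $D_s\ge0$, we have $\|\M_s-\M_*\|\le\sqrt2\rho\le\frac12$ on $\calB$. Hence $\frac12\M_*\preceq\M_s\preceq2\M_*$ on $\calB$. Define
\[
\calH:=\calH_0\oplus\operatorname{span}\{\g_i\h_l^\top:\beta_l>m_i/4\}.
\]
Its dimension $N$ satisfies $1\le N\le N_{s,t}$ throughout $\calB$.

\emph{The cone condition.} Let $\Q_i$ be the projection onto the span of those $\h_l$ with $\beta_l\le m_i/4$. Consider two trajectories that are in $\calB$ at time $s$, with $\Delta\W_s\in\calH$. For $s\le u\le t$,
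\begin{align*}
\|\pi_{\calH^\perp}\Delta\W_u\|^2&=\sum_{i=1}^k\Big\|\sum_{v=s}^{u-1}(\g_i^\top\Delta\y_v)\,\Q_i\x_v\Big\|^2
\le\sum_{i=1}^k\frac{m_i}4\sum_{v=s}^{u-1}(\g_i^\top\Delta\y_v)^2\\
&=\frac14\sum_{v=s}^{u-1}\Delta\y_v^\top\M_*\Delta\y_v\le\frac{D_u-D_s}4\le\frac12\|\Delta\W_u\|^2 .
\end{align*}
Here we used $\M_v+\M_v'\succeq\M_*$ and Lemma \ref{lem:expand}. Passing to the limit gives (a) at every point of $\calB$. The display also shows that $\pi_\calH\Delta\W_t=0$ forces $\Delta\W_t=0$, and then the two trajectories coincide. So the map $\W_s\mapsto\pi_\calH\W_t$ is injective on every slice $\calB\cap(\W+\calH)$.

\emph{The volume bound.} Let $J$ be the absolute Jacobian determinant of this map along the slices. Since $\|\W_t\|\le2T$, the change of variables formula shows that $J$ has integral at most $(4T)^N$ on each slice. The slices are indexed by a ball of radius $\rho$ in $\calH^\perp$. The volumes of the unit balls satisfy $\omega_{d-1}\le d\,\omega_d$, so the indexing ball has volume at most $(nk/\rho)^N|\calB|$. By Fubini's theorem and Markov's inequality,
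\[
J\le\frac{2eT^2}{\delta}\left(\frac{4Tnk}{\rho}\right)^N
\]
outside a fraction $\delta/(2eT^2)$ of $\calB$. By (a), $d_t\le4\|\pi_\calH\dot\W_t\|^2$, so $\det\G_t\le4^NJ^2$. By \eqref{eq:pert2}, $\det\G_s\ge T^{-N}$. Thus (b) holds outside the same fraction of $\calB$.

\emph{Averaging over balls.} Let $\calZ$ be the set of points $\W_s$ for which no suitable $\calH$ exists, although the open ball of radius $2\rho$ about $\W_s$ lies in $\Omega_s$. This set is semialgebraic, hence measurable. If a ball $\calB(\W_*)$ of radius $\rho$ meets $\calZ$, then it lies in $\Omega_s$, and $p_s\le e\,p_s(\W_*)$ on it. Therefore,
\[
\Pr(\W_s\in\calZ)=\frac1{|\calB|}\int\!\!\int_{\calZ\cap\calB(\W_*)}p_s(\W)\,d\W\,d\W_*\le\frac{\delta}{2T^2}.
\]
There are at most $T^2$ pairs $(s,t)$. Finally, $\W_0$ is within distance $2\rho$ of the boundary of $\Omega_0$ with probability at most $2\rho nk/\sigma\le\delta/2$. Otherwise, Lemma \ref{lem:density} provides the balls of radius $2\rho$ for all $s$.
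\end{proof}

Next we show that reconstruction errors force volume growth. Given $s,t$ and $\calH$ as in Lemma \ref{lem:volume}, let $\calU_u:=\{\dot\W_u:\dot\W_s\in\calH\}$. For $\z\in\R^n$, define
\begin{equation}\label{eq:Z}
Z_u(\z):=\sum_{\Xi}\|\M_u^{-1/2}\Xi\z\|^2=\sum_{i=1}^k\|\pi_{\calU_u}(\M_u^{-1/2}\e_i\z^\top)\|^2\le a_u\|\z\|^2,
\end{equation}
where $\Xi$ runs over an orthonormal basis of $\calU_u$ and the $\e_i$ are the standard basis vectors.

\begin{lemma}\label{lem:key}
On the event of Lemma \ref{lem:volume}, for all $s<t$,
\[
\sum_{u=s}^{t-1}a_u\|\rr_u^\parallel\|^2\le CN_{s,t}\Lambda+4\sum_{u=s}^{t-1}Z_u(\rr_u^\perp).
\]
\end{lemma}

\begin{proof}
Fix $u$. The ratio $\det\G_{u+1}/\det\G_u$ is the same in every basis of $\calH$. Choose a basis whose image in $\calU_u$ is orthonormal, so that $0\prec\G_u\preceq2\I$. Let $\LL$ be the matrix of $\dot\W_s\mapsto\M_u^{1/2}\dot\y_u$ in this basis. By \eqref{eq:pert2}, $\|\LL\|_\op^2\le2$. By \eqref{eq:d},
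\[
\log\frac{\det\G_{u+1}}{\det\G_u}\ge\log\det(\I+2\LL\G_u^{-1}\LL^\top)\ge\log\det(\I+\LL\LL^\top)\ge\tfrac13\|\LL\|^2 .
\]
By Lemma \ref{lem:response}, the matrix of $\dot\W_s\mapsto\M_u^{-1/2}\dot\W_u\rr_u$ differs from $\LL$ by a matrix with $k$ rows and squared spectral norm at most $100q_u$. Hence $Z_u(\rr_u)\le2\|\LL\|^2+200kq_u$. Summing over $u$ and using Lemmas \ref{lem:volume}(b) and \ref{lem:path}(b), we obtain
\begin{equation}\label{eq:Zsum}
\sum_{u=s}^{t-1}Z_u(\rr_u)\le CN_{s,t}\Lambda .
\end{equation}

By Lemma \ref{lem:volume}(a), $\pi_\calH$ maps $\calU_u$ bijectively onto $\calH$. Given $\HH\in\calH$, let $\Xi\in\calU_u$ be its preimage. Then
\[
\|\HH\|^2=\langle\Xi,\HH\rangle=\langle\Xi,\pi_{\calU_u}\HH\rangle\le\sqrt2\,\|\HH\|\,\|\pi_{\calU_u}\HH\| .
\]
Applying this to the matrices $\M_u^{-1/2}\e_i(\rr_u^\parallel)^\top\in\calH_0$ gives
\[
a_u\|\rr_u^\parallel\|^2\le2Z_u(\rr_u^\parallel)\le4Z_u(\rr_u)+4Z_u(\rr_u^\perp).
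\]
The lemma now follows from \eqref{eq:Zsum}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Work on the event of Lemma \ref{lem:volume}. Set $\Gamma:=\OPT_j+k$ and $a_*:=(k-j+1)^2/(8\Gamma)$. By \eqref{eq:energy},
\begin{equation}\label{eq:tail}
\sum_{u<T}\|\rr_u^\perp\|^2\le2\Gamma,\qquad \tr(\Pi\PP_u)\le\Gamma\quad\text{for all }u .
\end{equation}
It remains to bound the sum of $\|\rr_u^\parallel\|^2$.

First consider the times with $a_u\ge a_*$. Since $a_u$ is nonincreasing, for each $\alpha\in\{a_*,2a_*,4a_*,\dots\}$ the times with $\alpha\le a_u<2\alpha$ form an interval $[s,t)$. If this interval is nonempty, then Lemma \ref{lem:key}, \eqref{eq:N} and \eqref{eq:Z} give
\[
\sum_{u=s}^{t-1}\|\rr_u^\parallel\|^2\le C\Lambda\Big(\frac{k^2}{\alpha}+16\sum_{u=s}^{t-1}\|\x_u^\perp\|^2\Big)+8\sum_{u=s}^{t-1}\|\rr_u^\perp\|^2 .
\]
The intervals are disjoint and $\sum_{u<T}\|\x_u^\perp\|^2=\OPT_j$. Summing over $\alpha$ yields
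\[
\sum_{u:\,a_u\ge a_*}\|\rr_u^\parallel\|^2\le C\Lambda\Big(\frac{k^2}{a_*}+\Gamma\Big)\le C\Lambda\left(\frac k{k-j+1}\right)^2\Gamma .
\]

If $j<k$, there are no other times. Indeed, Lemma \ref{lem:path}(a), Ky Fan's principle and \eqref{eq:tail} give $\sum_{i=j+1}^k\lambda_i(\M_u)\le\tr(\Pi\PP_u)+k\le2\Gamma$. By the Cauchy--Schwarz inequality, $a_u\ge(k-j)^2/(2\Gamma)\ge a_*$.

If $j=k$ and $a_u<a_*$, then $\lambda_k(\M_u)>8\Gamma\ge8(\lambda_{k+1}+1)$. By Lemmas \ref{lem:path} and \ref{lem:aligned} and \eqref{eq:tail}, such times contribute at most $6k\Lambda+8\Gamma$ in total. This completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:spectral}}

Here we need a sharper bound on $Z_u(\rr_u^\perp)$. It comes from a matrix-weighted form of the Rademacher--Menshov dyadic argument, proved in appendix \ref{app:dyadic}. Price and Xun \cite{price} use a related argument for one neuron.

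\begin{lemma}\label{lem:dyadic}
Let $\G_0,\dots,\G_T$ be positive definite matrices with $\G_{v+1}-\G_v\succeq\Y_v^\top\Y_v$. Let ${\bf b}_v,{\bf c}_u\in\R^n$ satisfy $\sum_v{\bf b}_v{\bf b}_v^\top\preceq\beta\I$ and $\sum_u{\bf c}_u{\bf c}_u^\top\preceq\gamma\I$. Then
\[
\sum_{u<T}\Big\|\sum_{v<u}({\bf b}_v^\top{\bf c}_u)\Y_v\G_u^{-1/2}\Big\|^2\le\beta\gamma\lceil\log_2T\rceil^2\log\frac{\det\G_T}{\det\G_0}.
\]
\end{lemma}

Take $j=k$ and $(s,t)=(0,T)$, and work on the event of Lemma \ref{lem:volume}. Since $\lambda_{k+1}\le\frac18$, we have $N_{0,T}=k^2$ and hence $\calH=\calH_0$. We apply Lemma \ref{lem:dyadic} twice, with ${\bf b}_v=\x_v^\perp$ and ${\bf c}_u=\rr_u^\perp$. By \eqref{eq:energy}, we may take $\beta=\lambda_{k+1}$ and $\gamma=3$. Write $\ell:=1+\lambda_{k+1}\log^2T$.

Let $\Y_v$ be the matrix of the map $\dot\W_0\mapsto\dot\y_v$ on $\calH_0$, and let $\Sm_u$ be the matrix of the form $\dot\W_0\mapsto\|\dot\W_u\|^2$. The hypothesis of Lemma \ref{lem:dyadic} follows from \eqref{eq:d}. Since $\dot\W_0\rr_u^\perp=0$, $\M_u\succeq\I$ and $\G_u\preceq2\Sm_u$,
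\[
Z_u(\rr_u^\perp)\le\Big\|\sum_{v<u}({\bf b}_v^\top{\bf c}_u)\Y_v\Sm_u^{-1/2}\Big\|^2\le2\Big\|\sum_{v<u}({\bf b}_v^\top{\bf c}_u)\Y_v\G_u^{-1/2}\Big\|^2 .
\]
Lemmas \ref{lem:volume}--\ref{lem:dyadic} then give $\sum_ua_u\|\rr_u^\parallel\|^2\le Ck^2\Lambda\ell$. So the times with $\lambda_k(\M_u)<9$ contribute at most $Ck^2\Lambda\ell$ to $\sum_u\|\rr_u^\parallel\|^2$.

At the remaining times, Lemma \ref{lem:aligned} applies. We have
\[
\|\F_u\rr_u^\perp\|^2\le2\|\W_0\rr_u^\perp\|^2+2\Big\|\sum_{v<u}({\bf b}_v^\top{\bf c}_u)\y_v^\top\M_u^{-1/2}\Big\|^2 .
\]
The first terms sum to at most $6\|\W_0\|^2\le6$. By Lemma \ref{lem:dyadic} with $\Y_v=\y_v^\top$ and $\G_v=\M_v$, the second terms sum to at most $Ck\Lambda\ell$. Together with Lemma \ref{lem:path}(b), this shows that $\|\E\|_\op\le2\sum_u\|\rr_u^\parallel\|^2+2\|\Pi\E\Pi\|_\op\le Ck^2\Lambda\ell$.\qed

\section{Optimality of the logarithmic factor}\label{sec:lower}

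A network that has adapted to old features needs time to amplify its small response to a new one. This delay accounts for the logarithm in Theorem \ref{thm:main}.

\begin{theorem}\label{thm:lower}
Fix $1\le j\le k$, $n\ge k+j$ and $\sigma$. For every sufficiently large $T$, there is an input sequence for which, with probability at least $1-1/T$,
\[
\sum_{t<T}\|\rr_t\|^2\ge c\,\frac jk\,(\log T)\,(\OPT_j+k\mu).
\]
\end{theorem}

For $j=\lceil k/2\rceil$ and large $T$, this matches Theorem \ref{thm:main} up to an absolute constant.

\begin{proof}
Let $m:=\lfloor\sqrt T\rfloor$. First present each of $\frac12\e_1,\dots,\frac12\e_k$ a total of $4m$ times. Then present each of $\frac12\e_{k+1},\dots,\frac12\e_{k+j}$ a total of $\lfloor m\log m\rfloor$ times, and fill the remaining steps with zeros. Projecting onto the $j$ later directions shows that $\OPT_j\le km$.

Apply Theorem \ref{thm:spectral} to the first phase, which has rank $k$, with $\delta=1/T$. By \eqref{eq:energy} and Lemma \ref{lem:path}(a), with probability at least $1-1/T$ we have $\lambda_k(\M_t)\ge m-O(\log T)\ge m/2$ from the end of that phase on.

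For $k<i\le k+j$, the column $\W_t\e_i$ starts with norm at most $1$. It changes only when $\frac12\e_i$ is presented, and it is then multiplied by $\I+\frac14\M_t^{-1}$. Its norm therefore stays below $(1+\frac1{2m})^{m\log m}\le\sqrt m$. Hence $\|\y_t\|\le m^{-1/2}$ and $\|\rr_t\|\ge\frac14$ throughout the second phase. The total error is at least $j\lfloor m\log m\rfloor/16$.
\end{proof}

\section{General synaptic learning rates}\label{sec:tau}

With a fixed input covariance, the principal subspace is linearly stable for all $\tau\le\frac12$ \cite{psc}, and the ODE was conjectured in \cite{ll} to be globally stable on that whole range. For arbitrary sequences the picture is different. Theorem \ref{thm:main} fails for every $\tau\ne\frac12$, already with one neuron and one stimulus that is switched on halfway through.

\begin{theorem}\label{thm:tau}
Let $k=1$ and $\kappa:=1/(2\tau)\ne1$. Run \eqref{eq:rule} with $2\eta_t=1/(t+t_0+1)$, where $t_0+1>\kappa$. Fix $\x\ne0$, and set $\x_t=0$ for $t<T/2$ and $\x_t=\x$ otherwise, so that $\OPT_1=0$. Then for every $\overline\W_0$ and every $\overline\M_0>0$,
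\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}\|\rr_t\|^2>0 .
\]
\end{theorem}

\begin{proof}
Define the scalars $w_t:=\overline\W_t\x/\|\x\|^3$, $m_t:=\overline\M_t/\|\x\|^2$, $f_t:=w_t/m_t$ and $\gamma_t:=2\eta_t$. The sign of $w_t$ never changes, so by symmetry we may assume $f_t\ge0$. At the end of the silent period, $w_t$ and $m_t$ are $o(1)$. For $t\ge T/2$, we have $\|\rr_t\|\ge|\x^\top\rr_t|/\|\x\|=\|\x\|\,|1-f_t^2|$ and
\[
1-w_{t+1}=(1-\gamma_t)(1-w_t)+\gamma_t(1-f_t),\qquad 1-m_{t+1}=(1-\kappa\gamma_t)(1-m_t)+\kappa\gamma_t(1-f_t^2).
\]
Suppose the error is $o(T)$ along a sequence of horizons. By the Cauchy--Schwarz inequality, $\sum_{t\ge T/2}|1-f_t|\le\sum_{t\ge T/2}|1-f_t^2|=o(T)$. Since $\gamma_t\le2/T$, the recursions give $w_t=1-z+o(1)$ and $m_t=1-z^\kappa+o(1)$ uniformly in $t$, where $z:=T/(2t)$. For $3T/4\le t<T$, we have $z\in[\frac12,\frac23]$, so $f_t=(1-z)/(1-z^\kappa)+o(1)$ is bounded away from $1$. This is a contradiction.
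\end{proof}

\section{Discussion}

With equal learning rates, the Hebbian/anti-Hebbian network computes an approximate principal subspace projection of any bounded input sequence, and one fixed decoder serves for all of its outputs. Two properties are responsible. The cancellation found in \cite{ll} keeps the filters nearly orthonormal, whatever the inputs are. Expansion preserves the randomness of the initial weights, so the network can still respond to features that appear much later.

Several questions remain. When $j=k$, our upper and lower bounds differ by a factor of $k^2$, and we do not know the true dependence on $k$. Theorem \ref{thm:spectral} requires an upper bound on $\lambda_{k+1}$ in advance, and we do not claim that its factors are optimal. Our step sizes also weight the entire past equally. A constant step size forgets the initial weights along with old inputs, and it would be interesting to know whether weak synaptic noise can take over their role. Finally, our argument relies on a comparison between trajectories and needs no description of the equilibria, so it may be useful for networks with nonlinear neurons.

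\appendix

\section{Response of the neural activities to a perturbation}\label{app:response}

\begin{proof}[Proof of Lemma \ref{lem:response}]
We omit the index $t$. Set $\B:=\dot\W\F^\top-\dot\M$ and $\widetilde\B:=\M^{-1/2}\B\M^{1/2}$. Then $\M\dot\y=\dot\W\rr+\B\y$, so
\[
\M^{1/2}\dot\y-\M^{-1/2}\dot\W\rr=\widetilde\B\,\M^{-1/2}\y .
\]
It suffices to show that $\|\widetilde\B\|\le10\|\dot\W\|$. By Lemma \ref{lem:path}(a) and \eqref{eq:pert1}, $\|\B\|\le3\|\dot\W\|$.

We first bound the symmetric part of $\widetilde\B$. Differentiating the definition of $\K$ gives $\dot\K=\B\M+\M\B^\top$, so $\widetilde\B+\widetilde\B^\top=\M^{-1/2}\dot\K\M^{-1/2}$. On the other hand, summing and differentiating \eqref{eq:K} gives
\[
\dot\K=\dot\W_0\W_0^\top+\W_0\dot\W_0^\top+\sum_{u<t}(\z_u\y_u^\top+\y_u\z_u^\top),\qquad
\z_u:=(\|\x_u\|^2-\|\y_u\|^2)\dot\y_u-(\y_u^\top\dot\y_u)\y_u .
\]
Here $\|\z_u\|\le\|\dot\y_u\|$. Since $\sum_{u<t}\y_u\y_u^\top\preceq\M$ and $\I\preceq\M$, it follows from \eqref{eq:pert1} that
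\[
\|\widetilde\B+\widetilde\B^\top\|\le2\|\dot\W_0\|+2\Big(\sum_{u<t}\|\dot\y_u\|^2\Big)^{1/2}\le4\|\dot\W\| .
\]

Now work in an eigenbasis of $\M$, with eigenvalues $m_1\ge\dots\ge m_k$. Then $\widetilde B_{il}=B_{il}\sqrt{m_l/m_i}$, so the strictly upper triangular part $\N$ of $\widetilde\B$ satisfies $\|\N\|\le\|\B\|$. The matrix $\widetilde\B-\N+\N^\top$ is the lower triangular part of $\widetilde\B+\widetilde\B^\top$ with its diagonal halved. Hence $\|\widetilde\B\|\le2\|\B\|+\|\widetilde\B+\widetilde\B^\top\|\le10\|\dot\W\|$.
\end{proof}

\section{Regularity of the law of the synaptic weights}\label{app:density}

\begin{proof}[Proof of Lemma \ref{lem:density}]
We begin with the second claim. The image of the open ball about $\W_0$ is open and contains $\W_s$. Its boundary lies in the image of the sphere, which is at distance at least $\rho$ from $\W_s$ by Lemma \ref{lem:expand}. The claim follows by connectedness.

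Next, fix $u<T$ and view $\y_u$ as a function of $\W_u\in\Omega_u$. Its first derivative has operator norm at most $\frac43$ by \eqref{eq:pert2}. To bound its second derivative, move $\W_u$ along a straight line at unit speed, so that $\|\dot\W_u\|=1$ and $\ddot\W_u=0$. By \eqref{eq:pert1}--\eqref{eq:pert2},
\[
\sum_{v<u}\|\dot\y_v\|^2\le1,\qquad \|\dot\y_u\|\le\tfrac43,\qquad \|\dot\M_v\|\le2\sqrt T\quad(v\le u).
\]
For $v\le u$, differentiating $\M_v\y_v=\W_v\x_v$ twice gives
\begin{equation}\label{eq:second}
\ddot\W_v\x_v-\N_v\y_v=\M_v\ddot\y_v+\f_v,
\end{equation}
where
\[
\N_v:=\sum_{w<v}(\ddot\y_w\y_w^\top+\y_w\ddot\y_w^\top),\qquad
\f_v:=2\dot\M_v\dot\y_v+2\sum_{w<v}\dot\y_w\dot\y_w^\top\y_v .
\]
Note that $\|\f_v\|\le C\sqrt T$. Set $b_v:=2\|\ddot\W_v\|^2-\|\N_v\|^2$. Using $\ddot\W_{v+1}=\ddot\W_v+\ddot\y_v\x_v^\top$ and \eqref{eq:second},
\[
b_{v+1}-b_v\ge4\ddot\y_v^\top(\M_v\ddot\y_v+\f_v)-\tfrac54\|\ddot\y_v\|^2\ge\|\ddot\y_v\|^2-4\|\f_v\|^2 .
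\]
Since $\N_0=0$ and $\ddot\W_u=0$, we have $b_0\ge0\ge b_u$. Summing over $v<u$ gives $\sum_{v<u}\|\ddot\y_v\|^2\le CT^2$. Thus $\|\N_u\|\le CT^{3/2}$, and \eqref{eq:second} with $v=u$ gives $\|\ddot\y_u\|\le CT^{3/2}$. By polarization, the same bound holds for the second derivative of $\y_u$ as a bilinear map.

The one-step map $\W_u\mapsto\W_u+\y_u\x_u^\top$ has Jacobian determinant $\det(\I_k+\J_u)$, where $\J_u\z$ is the derivative of $\y_u$ in the direction $\z\x_u^\top$. We have $\|\J_u\|_\op\le\frac23$, so $\|(\I+\J_u)^{-1}\|_\op\le3$. Therefore, the gradient of $\log\det(\I+\J_u)$ with respect to $\W_u$ has norm at most $CkT^{3/2}$. Finally, since $p_0$ is constant,
\[
\log p_s(\W_s)=\log p_0-\sum_{u<s}\log\det(\I+\J_u),
\]
and $\|\dot\W_u\|\le\sqrt{2T}\,\|\dot\W_s\|$ by \eqref{eq:pert2}. The chain rule gives $\|\nabla\log p_s\|\le CkT^3$.
\end{proof}

\section{A dyadic estimate}\label{app:dyadic}

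\begin{proof}[Proof of Lemma \ref{lem:dyadic}]
Let $L:=\lceil\log_2T\rceil$, and bisect $\{0,\dots,2^L-1\}$ repeatedly. Each pair $v<u<T$ is separated by exactly one bisection, at one of $L$ levels. Consider a bisection with left half $I$ and right half $I'$, keeping only the indices below $T$, and suppose $I'$ is nonempty. With $m:=\min I'$, we have $\G_{v+1}\preceq\G_m\preceq\G_u$ for all $v\in I$ and $u\in I'$. The matrix $({\bf b}_v^\top{\bf c}_u)_{u\in I',v\in I}$ has squared spectral norm at most $\beta\gamma$. Therefore,
\[
\sum_{u\in I'}\Big\|\sum_{v\in I}({\bf b}_v^\top{\bf c}_u)\Y_v\G_u^{-1/2}\Big\|^2
\le\beta\gamma\sum_{v\in I}\|\Y_v\G_m^{-1/2}\|^2
\le\beta\gamma\sum_{v\in I}\|\Y_v\G_{v+1}^{-1/2}\|^2 .
\]
By concavity of $\log\det$,
\[
\|\Y_v\G_{v+1}^{-1/2}\|^2\le\tr\big[\G_{v+1}^{-1}(\G_{v+1}-\G_v)\big]\le\log\det\G_{v+1}-\log\det\G_v .
\]
The intervals at one level are disjoint, so each level contributes at most $\beta\gamma\log(\det\G_T/\det\G_0)$. The triangle inequality over the $L$ levels gives the factor $L^2$.
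\end{proof}

\end{document}
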